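# Which End of the Move? Worst-Case Bias of Monte Carlo Metropolis-Hastings Algorithms for Exponential Families with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**The Monte Carlo Metropolis-Hastings (MCMH) algorithms of Liang and Jin estimate a ratio of normalizing constants from $m$ auxiliary samples, drawn either at the current parameter value (MCMH-I and MCMH-II) or at the proposed one (MCMH-III). We ask whether $m$ can be chosen without regard to the model. Consider a $d$-parameter exponential family, a log-concave prior, and a gaussian random walk proposal for which the ideal Metropolis-Hastings chain has spectral gap at least $\gamma$. We show that for large $m$, MCMH-III with independent exact auxiliary samples has a stationary distribution within $C/\log m$ of the posterior in total variation. The constant $C$ and the threshold for $m$ depend only on $d$ and $\gamma$. The rate is optimal, and the bound extends to auxiliary Markov chains with adequate burn-in. No such guarantee is possible for MCMH-I or MCMH-II. For the autologistic model on an $L\times L$ lattice, with a large known interaction, step size $1/L$, and typical zero-field data, their bias stays above a positive constant with up to $e^L/4$ exact auxiliary samples. MCMH-III reaches any given accuracy there with a number of samples independent of $L$.**

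## 1 Introduction

Autologistic models (Besag, 1974), Potts models, and exponential random graph models have likelihoods of the form

$$f_\theta(x)=\frac{\exp\{\theta\cdot S(x)\}}{\kappa(\theta)},\qquad x\in\mathcal X,\ \theta\in\Theta\subset\mathbb R^d, \tag{1.1}$$

where $\kappa(\theta)$ cannot be computed. With a prior density $p$, the posterior density is

$$\pi(\theta)\propto p(\theta)f_\theta(x). \tag{1.2}$$

A Metropolis-Hastings (MH) move from $\theta$ to $\vartheta$ then requires the unknown ratio $\kappa(\theta)/\kappa(\vartheta)$. Møller, Pettitt, Reeves, and Berthelsen (2006) and Murray, Ghahramani, and MacKay (2006) cancel this ratio with one exact draw from $f_\vartheta$.

Liang and Jin (2013) instead estimate the ratio by importance sampling from $m$ auxiliary samples, which may come from a Markov chain. Their algorithms MCMH-I and MCMH-II simulate at $\theta$, and MCMH-III simulates at $\vartheta$. They study the limit $m\to\infty$ for a fixed model and treat the three algorithms as equivalent in that limit. They also show that neither choice gives a uniformly smaller asymptotic variance for the estimated ratio.

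In their examples, 20 to 50 samples suffice for models with thousands of variables. This suggests the following question. *Is there a value of $m$ that gives a prescribed accuracy for all models at once, and does the answer depend on the end of the move at which one simulates?*

The available bounds do not answer it. Alquier, Friel, Everitt, and Boland (2016), who call MCMH-III the noisy exchange algorithm, obtain the rate $m^{-1/2}$ on a bounded parameter space. Their constant contains the factor $\exp(4\sup|\theta|\sup|S|)$, which is exponential in the size of the model. Medina-Aguayo, Rudolf, and Schweizer (2020) treat a related algorithm on unbounded spaces. They either assume uniformly bounded moments of the weights or restrict the chain to a region where these moments are controlled. Negrea and Rosenthal (2021) give $L^2$ bounds when the approximate and ideal kernels are close in operator norm. As we shall see, that distance does not tend to zero uniformly over models.

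In this letter, we answer the question for log-concave priors and gaussian random walk proposals, given the dimension and a lower bound on the spectral gap of the ideal chain. For MCMH-III the answer is yes, and the worst-case bias has exact order $1/\log m$. For MCMH-I and MCMH-II the answer is no, even for the autologistic model on a square lattice.

The cause is a first-order phase transition, beyond which the posterior density drops abruptly. Samples drawn on the near side do not reveal the other phase, so MCMH-I and MCMH-II step over the edge. MCMH-III simulates on the far side before moving there. It makes large errors too, but only in moves that start where the log posterior is steep, and convexity ensures that such points are seldom entered.

We use the truncation argument of Chatterjee and Diaconis (2018), which relates the sample size in importance sampling to the Kullback-Leibler divergence. That the two directions of a single importance sampling estimate can behave very differently is well known in free energy computation (Wu & Kofke, 2005). For $m=1$, MCMH-III is the exchange algorithm of Murray et al. (2006), whose geometric ergodicity is studied by Wang (2022).

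Section 2 describes the algorithms and gives the upper and lower bounds for MCMH-III. Section 3 treats the autologistic model, and section 4 concludes. All proofs are in the appendixes.

## 2 The Monte Carlo Metropolis-Hastings Algorithms

**2.1 The Algorithms.** Let the proposal be $N_d(\theta,\Gamma)$ with $\Gamma$ positive definite. After a linear change of parameter we may take $\Gamma=I_d$, and we do so throughout. Write $q$ for the $N_d(0,I_d)$ density. Proposals outside $\Theta$ are rejected. Otherwise $\vartheta$ is accepted with probability $\min(1,\tilde r)$, where $\tilde r$ is computed from $\boldsymbol y=(y_1,\dots,y_m)$ as follows.

*MCMH-I and MCMH-II.* The $y_i$ are drawn from $f_\theta$, and

$$\tilde r=\frac{p(\vartheta)}{p(\theta)}\left[\frac1m\sum_{i=1}^m e^{(\vartheta-\theta)\cdot(S(y_i)-S(x))}\right]^{-1}. \tag{2.1}$$

MCMH-II draws a new $\boldsymbol y$ at every iteration. MCMH-I keeps $\boldsymbol y$ until a proposal is accepted.

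*MCMH-III.* The $y_i$ are drawn from $f_\vartheta$ at every iteration, and

$$\tilde r=\frac{p(\vartheta)}{p(\theta)}\,\frac1m\sum_{i=1}^m e^{(\theta-\vartheta)\cdot(S(y_i)-S(x))}=\frac{\pi(\vartheta)}{\pi(\theta)}\,\frac1m\sum_{i=1}^m\frac{f_\theta(y_i)}{f_\vartheta(y_i)}. \tag{2.2}$$

Theorem 2 of Liang and Jin (2013) identifies the stationary distributions of MCMH-I and MCMH-II. This identification fails at finite $m$, so we treat the two algorithms separately. For an example, let $f_\theta(y)\propto\theta^y$ on $\{0,1\}$, $x=0$, and $m=1$. Put a uniform prior on $\theta\in\{1,3\}$, and always propose the other value. A move from 3 is always accepted. A move from 1 is accepted with probability $1$ or $1/3$, according to the value of $y_1$. The mean holding time at 1 is therefore $2$ for MCMH-I and $3/2$ for MCMH-II, and the stationary probabilities of 1 are $2/3$ and $3/5$.

**2.2 Convergence.** Let $P$ be the ideal MH kernel and $\tilde P$ the MCMH-III kernel. We write $\|\cdot\|$ for total variation distance (the supremum over events), $\|\cdot\|_r$ for the norm of $L^r(\pi)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. We use three conditions:

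$A_1$: The set $\Theta$ is open and convex, $\kappa$ is finite on $\Theta$, the prior density is positive and log-concave on $\Theta$, and the posterior is proper.

$A_2$: For some $\gamma\in(0,1]$ and all $\varphi\in L^2(\pi)$, we have $\langle\varphi,(I-P)\varphi\rangle\ge\gamma\operatorname{Var}_\pi(\varphi)$.

$A_3$: Given the past and the proposal, the law of $\boldsymbol y$ depends only on $(\theta,\vartheta)$. It lies between $1-\eta$ and $1+\eta$ times a reference law. Under the reference law, each $y_i$ has density $f_\vartheta$, and for all bounded $\varphi$,

$$\operatorname{Var}\Big\{\frac1m\sum_i\varphi(y_i)\Big\}\le\frac{\operatorname{Var}\varphi(y_1)}{N},\qquad\text{where } N>1.$$

Condition $A_1$ covers the uniform and gaussian priors used by Liang and Jin (2013). Condition $A_2$ concerns only the ideal chain.

Independent exact samples satisfy $A_3$ with $N=m$ and $\eta=0$, but exact samples are not needed. Suppose that $\mathcal X$ is finite and that each $f_\vartheta$ has a reversible auxiliary kernel with absolute spectral gap at least $1/\tau$. Start this chain at $x$, discard at least $\tau\log\{1/(\eta\min_y f_\vartheta(y))\}$ steps, and keep the next $m$ states. The standard spectral bounds then give $A_3$ with $N=m/(2\tau)$.

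Define

$$\varepsilon=\eta+\frac{3}{\log N},\qquad U=-\log\pi,\qquad G=|\nabla U|,\qquad H=1+U-\inf U.$$

The function $U$ is convex, so $G$ is defined almost everywhere. Let $a_0(\theta,\vartheta)=\min\{1,\pi(\vartheta)/\pi(\theta)\}$ be the MH acceptance probability, and let $a(\theta,\vartheta)=E\min(1,\tilde r)$ be that of MCMH-III. Their averages over the proposal are denoted by $\bar a_0(\theta)$ and $\bar a(\theta)$.

Lemma 1 controls MCMH-III in terms of the posterior density alone.

**Lemma 1.** *Assume $A_1$ and $A_3$ with $\varepsilon\le1/2$. Then $a\le2a_0$. Whenever $U$ is differentiable at $\theta$ and $\vartheta\in\Theta$,*

$$|a(\theta,\vartheta)-a_0(\theta,\vartheta)|\le\varepsilon\,a_0(\theta,\vartheta)\big\{1+(U(\vartheta)-U(\theta))_++|\vartheta-\theta|\,G(\theta)\big\}. \tag{2.3}$$

*Whenever $\theta$ and $\theta+2\delta$ belong to $\Theta$,*

$$a(\theta,\theta+\delta)\ge\frac12\left\{1+\frac{\pi(\theta+\delta)}{\pi(\theta+2\delta)}\right\}^{-1}. \tag{2.4}$$

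The gradient in equation 2.3 can be arbitrarily large. Lemma 2 shows that suitable averages of it cannot.

**Lemma 2.** *Assume $A_1$. There is a constant $C_d$, depending only on $d$, such that $\|H\|_2\le C_d$ and, for every $\vartheta$ and every measurable $\zeta\ge0$,*

$$\int_\Theta(1+|\theta-\vartheta|)\,q(\theta-\vartheta)\,\zeta(U(\theta))\,G(\theta)\,d\theta\le C_d\int_{\inf U}^\infty\zeta(t)\,dt. \tag{2.5}$$

Lemma 3 shows that MCMH-III leaves every point quickly, including the points at which its acceptance probabilities are inaccurate.

**Lemma 3.** *Assume $A_1$, $A_2$, and $A_3$ with $\varepsilon\le1/2$. Then $\bar a_0\ge\gamma$ and $\bar a\ge a_*$ on $\Theta$, where $a_*>0$ depends only on $d$ and $\gamma$.*

These lemmas lead to the main result.

**Theorem 1.** *For every $d$ and $\gamma$ there are constants $C<\infty$ and $\varepsilon_0,\lambda\in(0,1/2]$ with the following property. If $A_1$, $A_2$, and $A_3$ hold with $\varepsilon\le\varepsilon_0$, then MCMH-III has a unique stationary distribution $\tilde\pi$, and*

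$$\|\tilde\pi-\pi\|\le C\Big(\eta+\frac1{\log N}\Big). \tag{2.6}$$

*Moreover, for every $\theta_0\in\Theta$ and $k\ge1$,*

$$\|\tilde P^k(\theta_0,\cdot)-\tilde\pi\|\le C(1-\lambda)^k\{1+\pi(\theta_0)^{-1/2}\}. \tag{2.7}$$

The sample space, the statistic $S$, the prior, and the data affect the constants only through $d$ and $\gamma$. The importance weights may have infinite variance.

When $d=1$, condition $A_2$ is only a matter of choosing the step size.

**Lemma 4.** *Let $d=1$ and $b\in(0,1]$. Suppose that $\pi$ is log-concave, that $\pi\le1/b$ everywhere, and that $\pi\ge b$ on a closed interval of length $b$. Then $A_2$ holds with $\gamma$ depending only on $b$.*

A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász & Vempala, 2007, lemma 5.5). By Chebyshev's inequality, it is therefore at least $1/(8\sigma)$ on an interval of length $\sigma/4$. Thus, in a one-parameter family satisfying $A_1$, the constants of theorem 1 depend only on the ratio of the step size to the posterior standard deviation.

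Theorem 2 shows that the logarithm in equation 2.6 cannot be improved.

**Theorem 2.** *Let $x=1$ be a single Bernoulli observation with log odds $\theta\log m$, and let the prior be $N(0,1)$. Then $A_1$ and $A_2$ hold with an absolute constant $\gamma$. There is an absolute constant $c>0$ such that, for all large $m$, MCMH-III with $m$ independent exact auxiliary samples satisfies*

$$\|\tilde\pi-\pi\|\ge\frac{c}{\log m}.$$

The proof also shows that $\bar a_0-\bar a$ exceeds a positive constant on a short interval. Hence $\tilde P-P$ is not small in operator norm in this example, and theorem 1 does not follow from a perturbation bound in that norm.

## 3 Bayesian Analysis for the Autologistic Model on a Square Lattice

Let $V=\{1,\dots,L\}^2$, with nearest-neighbor edges and a free boundary. The autologistic likelihood is

$$f(x|\alpha)\propto\exp\Big\{\alpha M(x)+\beta\sum_{\text{edges }uv}x_ux_v\Big\},\qquad M(x)=\sum_{v\in V}x_v,\quad x\in\{-1,1\}^V. \tag{3.1}$$

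We take $\beta$ as known and put a uniform prior on $\alpha\in(-1,1)$. The proposal is $N(\alpha,L^{-2})$, which matches the scale of the posterior. In the notation of section 2, $\theta=L\alpha$, $S=M/L$, and $\Theta=(-L,L)$. We write $P_\theta$ and $E_\theta$ for probability and expectation under $f_\theta$.

Let $\Omega_+$ be the event that a connected set of plus spins meets all four sides of $V$, and let $\Omega_-=-\Omega_+$. Lemma 5 collects the low-temperature estimates we need. They are of a classical kind, and appendix B gives a direct proof.

**Lemma 5.** *There are absolute constants $\beta_0$, $L_0$, and $C$ such that, for $\beta\ge\beta_0$, $L\ge L_0$, and $|\theta|\le2$,*

$$P_\theta(\Omega_+\cup\Omega_-)\ge1-e^{-L},\qquad E_\theta(S\,|\,\Omega_+)\ge L/2,\qquad\operatorname{Var}_\theta(S\,|\,\Omega_+)\le C.$$

For MCMH-I and MCMH-II, we suppose that a new auxiliary vector at $\theta$ is drawn from a law $F_\theta$ whose $m$ marginals all equal $f_\theta$. This includes independent exact samples and a stationary run of any auxiliary Markov chain. Since $\Theta$ is bounded and $\mathcal X$ is finite, both algorithms satisfy Doeblin's condition and have unique stationary distributions.

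**Theorem 3.** *Fix $\beta\ge\beta_0$. There are constants $c,\gamma>0$, depending only on $\beta$, such that for all large $L$ the following statements hold with probability at least $0.99$ over data $x$ generated with $\alpha=0$.*

*(a) Conditions $A_1$ and $A_2$ hold with this $\gamma$. Hence theorem 1 applies to MCMH-III with constants independent of $L$.*

*(b) For every $m\le e^L/4$, the stationary distribution $\pi'$ of $\theta$ under either MCMH-I or MCMH-II satisfies $\|\pi'-\pi\|\ge c$.*

The failure in part b is not due to slow mixing. The auxiliary samples are exact, and the ideal chain has a spectral gap independent of $L$.

Its source is a lack of information in the samples. The conditional laws $f_\theta(\cdot\,|\,\Omega_+)$ form another exponential family with the same statistic. For $\theta\in[1,2]$, the laws of $m$ independent draws from the two families differ by at most $2me^{-L}$ in total variation. Yet for the data of theorem 3 with $M(x)>0$, a move from $[1,2]$ to $[-2,-1]$ has MH acceptance probability bounded below in the conditional family and $O(e^{-L/2})$ in the true one. No rule that learns about $\kappa$ only from $o(e^L)$ such draws can approximate both probabilities.

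## 4 Conclusion

For exponential families with log-concave priors, the end of the move at which MCMH simulates determines whether a guarantee uniform over models exists. Given the dimension and the spectral gap of the ideal gaussian random walk chain, simulation at the proposed point has worst-case bias of order $1/\log m$. Simulation at the current point has worst-case bias bounded away from zero for every $m$.

The constant in theorem 1 is not small, so the theorem does not prescribe a practical value of $m$. Condition $A_3$ also does not cover auxiliary chains carried over between iterations without burn-in. When exact samples are available, the bias can be removed altogether by the exchange algorithm or by the corrected averaging scheme of Andrieu, Doucet, Yıldırım, and Chopin (2018). When an MCMH algorithm is used near a phase transition, our results favor MCMH-III despite the lower cost of MCMH-I.

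## Appendix A: Proof of Theorems

The letters $c$ and $C$ denote positive constants that may change from line to line. Until the end of the proof of theorem 1, they depend only on $d$ and $\gamma$.

**Proof of Lemma 1.** Put $\psi=\log\kappa$. The function $U-\psi$ is convex because the prior is log-concave. Let $r=\pi(\vartheta)/\pi(\theta)$, $W=f_\theta/f_\vartheta$, and $\bar W=m^{-1}\sum_iW(y_i)$. Let $a^\circ=E\min(1,r\bar W)$ under the reference law of $A_3$, so that $|a-a^\circ|\le\eta a^\circ$.

Since $E\bar W=1$, Jensen's inequality and the bound $\min(1,rt)\ge\min(1,r)\min(1,t)$ give

$$0\le a_0-a^\circ\le a_0\,E(1-\bar W)_+. \tag{A.1}$$

In particular, $a\le2a_0$. The truncated weight $W\,1\{W\le\sqrt N\}$ has mean $1-P_\theta(W>\sqrt N)$ and second moment at most $\sqrt N$ under $f_\vartheta$. By $A_3$,

$$E(1-\bar W)_+\le P_\theta(W>\sqrt N)+N^{-1/4}.$$

Let $D=E_\theta\log W$. We have $E_\theta(\log W)_-=E_\vartheta\{W(\log W)_-\}\le1/e$, so Markov's inequality bounds the first term by $2(D+1/e)/\log N$. The second term is at most $4/(e\log N)$. Hence $|a-a_0|\le\varepsilon a_0(1+D)$. Equation 2.3 follows because

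$$D=\psi(\vartheta)-\psi(\theta)-\nabla\psi(\theta)\cdot(\vartheta-\theta)\le U(\vartheta)-U(\theta)-\nabla U(\theta)\cdot(\vartheta-\theta).$$

Now take $\vartheta=\theta+\delta$. By the convexity of $t\mapsto1/t$ and of $U-\psi$,

$$E(1/\bar W)\le E_\vartheta(1/W)=\frac{\kappa(\theta)\kappa(\theta+2\delta)}{\kappa(\theta+\delta)^2}\le\frac{\pi(\theta+\delta)^2}{\pi(\theta)\pi(\theta+2\delta)}.$$

Since $\min(1,t)\ge(1+1/t)^{-1}$, Jensen's inequality gives $a^\circ\ge\{1+r^{-1}E(1/\bar W)\}^{-1}$. This proves equation 2.4, because $a\ge a^\circ/2$. ∎

**Proof of Lemma 2.** For $z\in\Theta$, convexity gives $e^{-(U(\theta)+U(z))/2}\le\pi((\theta+z)/2)$. Integration over $\theta$ yields

$$\int e^{(U(\theta)-U(z))/2}\pi(\theta)\,d\theta\le2^d.$$

Letting $U(z)\downarrow\inf U$ shows that $\inf U$ is finite and that $\|H\|_2\le C_d$.

For equation 2.5, use $G\le\sum_j|\partial_jU|$ and

$$(1+|\delta|)q(\delta)\le C\prod_{i\ne j}e^{-\delta_i^2/4}.$$

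On a line parallel to the $j$th axis, the convex function $U$ has at most two monotone pieces. A change of variable on each piece gives $\int\zeta(U)|\partial_jU|\,d\theta_j\le2\int_{\inf U}^\infty\zeta$. Integrate over the remaining coordinates and sum over $j$. ∎

**Proof of Lemma 3.** Applying $A_2$ to the indicator of a ball $B\subset\Theta$ gives $\int_B\bar a_0\,d\pi\ge\gamma\pi(B)(1-\pi(B))$. The function $\bar a_0$ is continuous on $\Theta$, so shrinking $B$ gives $\bar a_0\ge\gamma$.

Fix $\theta\in\Theta$. Choose $z$ in the unit ball around $\theta$ such that $\pi(z)$ is at least half the supremum of $\pi$ on that ball. Choose $R=R(d,\gamma)$ with $\int_{|\delta|>R}q\le\gamma/3$, and set

$$Z=\{z':|z'-z|\le R,\ \pi(z')\ge\gamma\pi(z)/3\}.$$

Since $\bar a_0(z)\ge\gamma$, a proposal from $z$ falls in $Z$ with probability at least $\gamma/3$. As $q\le1$, the volume of $Z$ is at least $\gamma/3$.

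For $z'\in Z$, put $\delta=(z'-\theta)/(R+2)$. Then $|\delta|\le1$, so $\pi(\theta+\delta)\le2\pi(z)\le6\pi(z')/\gamma$. The point $\theta+2\delta$ lies between $\theta+\delta$ and $z'$. By log-concavity,

$$\pi(\theta+2\delta)\ge\min\{\pi(\theta+\delta),\pi(z')\}\ge\gamma\pi(\theta+\delta)/6.$$

Equation 2.4 gives $a(\theta,\theta+\delta)\ge\gamma/14$. These increments $\delta$ fill a subset of the unit ball with volume at least $(R+2)^{-d}\gamma/3$, which proves the lemma. ∎

**Proof of Theorem 1.** Define

$$T\varphi(\theta)=\int_\Theta q(\vartheta-\theta)a(\theta,\vartheta)\varphi(\vartheta)\,d\vartheta,$$

and define $T_0$ in the same way from $a_0$. With functions acting by multiplication,

$$\tilde P=1-\bar a+T,\qquad P=1-\bar a_0+T_0.$$

Under the isometry $\varphi\mapsto\varphi\sqrt\pi$ from $L^2(\pi)$ to $L^2(\Theta,d\theta)$, the operator $T_0$ has the symmetric kernel

$$K(\theta,\vartheta)=q(\vartheta-\theta)\,e^{-|U(\vartheta)-U(\theta)|/2}.$$

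Its row and column integrals are at most 1, so $T_0$ is a contraction. Both factors of $K$ are positive semidefinite kernels, so $T_0$ is positive semidefinite.

*Step 1: Three estimates.* We use Schur's test: the squared norm of an integral operator is at most the product of the suprema of its absolute row and column integrals. By lemma 1, the kernel corresponding to $T-T_0$ is bounded in absolute value by

$$K(\theta,\vartheta)\min\big[1,\ \varepsilon\{1+|U(\vartheta)-U(\theta)|+|\vartheta-\theta|G(\theta)\}\big].$$

Its integral over $\vartheta$ is at most 1. Its integral over $\theta$ is at most $C\varepsilon$, by lemma 2 with $\zeta(t)=e^{-|t-U(\vartheta)|/2}$.

Let $\chi$ be the indicator of the steep set $\{G>\varepsilon^{-1/2}\}$. Since $\chi\le\varepsilon^{1/2}G$, the same argument applies to the kernel $\chi(\theta)K(\theta,\vartheta)$. We obtain

$$\|T-T_0\|_{\rm op}\le C\varepsilon^{1/2},\qquad\|\chi T_0\|_{\rm op}\le C\varepsilon^{1/4}. \tag{A.2}$$

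Integrating equation 2.3 over the proposal, and using $te^{-t}\le1$, also gives

$$|\bar a-\bar a_0|\le C\varepsilon(1+G). \tag{A.3}$$

*Step 2: Contraction.* Let $L^2_0$ be the space of functions in $L^2(\pi)$ with mean zero, and take $\varphi\in L_0^2$ with $\|\varphi\|_2=1$. Write $\varphi_1=\chi\varphi$ and $\varphi_0=\varphi-\varphi_1$. Since $T_01=\bar a_0\ge\gamma$,

$$|\pi(\varphi_0)|=|\pi(\varphi_1)|\le\|\chi\|_2\le\gamma^{-1}\|\chi T_01\|_2\le C\varepsilon^{1/4}.$$

By equation A.2, the terms of $\langle\varphi,T_0\varphi\rangle$ that contain $\varphi_1$ are $O(\varepsilon^{1/4})$. We bound $\bar a$ below by lemma 3 on the steep set and by equation A.3 off it. With $A_2$, this gives

$$\begin{aligned}\langle\varphi,(\bar a-T_0)\varphi\rangle&\ge a_*\|\varphi_1\|_2^2+\langle\varphi_0,(I-P)\varphi_0\rangle-C\varepsilon^{1/4}\\&\ge a_*\|\varphi_1\|_2^2+\gamma\|\varphi_0\|_2^2-C\varepsilon^{1/4}\ \ge\ 2\lambda-C\varepsilon^{1/4},\end{aligned}$$

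where $2\lambda=\min(a_*,\gamma)$. The operator $1-\bar a+T_0$ is self-adjoint and positive semidefinite. Its compression to $L_0^2$ therefore has norm at most $1-2\lambda+C\varepsilon^{1/4}$.

The adjoint $\tilde P^*$ in $L^2(\pi)$ propagates densities with respect to $\pi$, and it preserves $L_0^2$ because $\tilde P1=1$. It differs from $1-\bar a+T_0$ by at most $C\varepsilon^{1/2}$ in norm. For $\varepsilon_0$ small enough, it follows that

$$\|\tilde P^*\varphi\|_2\le(1-\lambda)\|\varphi\|_2\qquad\text{for all }\varphi\in L_0^2. \tag{A.4}$$

*Step 3: Ergodicity.* Put $g=\tilde P^*1-1=T^*1-\bar a$. Then $g\in L^2_0$ and $|g|\le2$. By equation A.4, the densities $(\tilde P^*)^k1$ converge in $L^2(\pi)$ to

$$h=1+w,\qquad w=\sum_{j\ge0}(\tilde P^*)^jg.$$

Thus $\tilde\pi=h\pi$ is a stationary distribution, and $\|h\|_2\le C$.

Fix $\theta_0$. Let $s=1-\bar a(\theta_0)\le1-2\lambda$ and $\rho(\vartheta)=q(\vartheta-\theta_0)a(\theta_0,\vartheta)/\pi(\vartheta)$. Then $\pi(\rho)=1-s$. Also $\|\rho\|_2^2\le2/\pi(\theta_0)$, because $q\le1$ and $a^2\le2a_0$. Decomposing according to the time of the first accepted move gives

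$$\|\tilde P^k(\theta_0,\cdot)-\tilde\pi\|\le s^k+\sum_{j=1}^ks^{j-1}(1-\lambda)^{k-j}\|\rho-(1-s)h\|_2.$$

This proves equation 2.7, and hence uniqueness.

*Step 4: The bias.* Lemma 2 with $\zeta(t)=\min(1,e^{U(\vartheta)-t})$ gives

$$\int_\Theta(1+|\theta-\vartheta|)\,q(\theta-\vartheta)\,a_0(\vartheta,\theta)\,G(\theta)\,d\theta\le CH(\vartheta). \tag{A.5}$$

In particular, $T_0G\le CH$. By the symmetry of $T_0$, we also have $\gamma\pi(G)\le\pi(\bar a_0G)=\pi(T_0G)\le C$.

Equations 2.3 and A.5, together with $\pi(\theta)a_0(\theta,\vartheta)=\pi(\vartheta)a_0(\vartheta,\theta)$, give $|T^*1-\bar a_0|\le C\varepsilon H$. Combining this with equation A.3 and lemma 3, we see that the bounded function $w_0=g/\bar a$ satisfies $|w_0|\le C\varepsilon(H+G)$. Since $|T^*\varphi|\le2T_0|\varphi|$, it follows that

$$\|w_0\|_1\le C\varepsilon,\qquad\|T^*w_0\|_2\le C\varepsilon(\|T_0H\|_2+\|T_0G\|_2)\le C\varepsilon.$$

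Now $(I-\tilde P^*)w=g$, $(I-\tilde P^*)w_0=g-T^*w_0$, and $(I-\tilde P^*)1=-g$. The function $v=w-w_0+\pi(w_0)$ therefore lies in $L^2_0$ and satisfies

$$(I-\tilde P^*)v=T^*w_0-\pi(w_0)g.$$

Equation A.4 gives $\|v\|_2\le C\varepsilon$. Hence $\|w\|_1\le\|v\|_2+2\|w_0\|_1\le C\varepsilon$, which proves equation 2.6. ∎

**Proof of Lemma 4.** Constants now depend only on $b$. Translate so that $\pi\ge b$ on $I_0$, where $I_k=[kb,(k+1)b]$. We claim that

$$\pi(\theta)\le Ce^{-c|\theta-z|}\pi(z)\qquad\text{for all $z$ in the convex hull of }I_0\cup\{\theta\}. \tag{A.6}$$

Log-concavity gives $\pi(z)\ge\min\{b,\pi(\theta)\}\ge b^2\pi(\theta)$. This suffices when $|\theta|\le R=b+3/b$. We also have $\pi(\pm R)\le b/e$, since otherwise $\pi$ would have mass greater than 1. As $\pi(0)\ge b$, the convex function $U$ increases outward with slope at least $1/R$ beyond $\pm R$. Combining the two bounds proves the claim.

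For $k\ge1$ and $\theta\in I_k\cap\Theta$, put $z_k=\theta$. Let $z_0,\dots,z_{k-1}$ be independent, with $z_j$ uniform on $I_j$. The Cauchy-Schwarz inequality with weights $e^{cb(k-j)/2}$, followed by equation A.6, gives

$$\pi(\theta)\{\varphi(\theta)-\varphi(z_0)\}^2\le C\sum_{j=1}^ke^{-cb(k-j)/2}\min\{\pi(z_j),\pi(z_{j-1})\}\{\varphi(z_j)-\varphi(z_{j-1})\}^2.$$

Negative $k$ are treated symmetrically, and for $k=0$ a single step suffices. Integrate over $\theta$ and the $z_j$, and sum over $k$. Each pair of adjacent cells receives bounded total weight, and $q$ is bounded below on $[-2b,2b]$. Hence

$$\operatorname{Var}_\pi(\varphi)\le C\iint q(z-z')\min\{\pi(z),\pi(z')\}\{\varphi(z)-\varphi(z')\}^2dz\,dz'=2C\langle\varphi,(I-P)\varphi\rangle.\qquad∎$$

**Proof of Theorem 2.** Put $\Lambda=\log m$ and $s(\theta)=1/(1+e^{-\Lambda\theta})$. By symmetry, the posterior is $\pi=2qs$. Lemma 4 applies with $b=1/5$, so for large $m$ the stationary distribution exists by theorem 1.

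Let $\Delta(\theta,\vartheta)=\pi(\theta)\{a_0(\theta,\vartheta)-a(\theta,\vartheta)\}$, which is nonnegative by equation A.1. Detailed balance for $P$ gives

$$(\pi\tilde P-\pi)\big((-\infty,0)\big)=\iint_{\theta<0<\vartheta}q(\vartheta-\theta)\{\Delta(\theta,\vartheta)-\Delta(\vartheta,\theta)\}\,d\theta\,d\vartheta. \tag{A.7}$$

For a move from $\vartheta>0$ to $\theta<0$, the weight $f_\vartheta/f_\theta$ has mean 1 and is at most $1/s(\theta)$. Its variance is thus at most $1/s(\theta)$. By equation A.1,

$$\Delta(\vartheta,\theta)\le\pi(\theta)\{ms(\theta)\}^{-1/2}\le2q(\theta)m^{-1/2}.$$

The subtracted term in equation A.7 therefore contributes at most $m^{-1/2}$.

Next take $\theta\in[-1/\Lambda,0]$ and $\vartheta\in[2,3]$, with $\Lambda\ge1$. Then $\pi(\theta)\ge2q(1)/(1+e)>2q(2)\ge\pi(\vartheta)$, so

$$\pi(\theta)a_0(\theta,\vartheta)=\pi(\vartheta)\ge2q(\vartheta)(1-m^{-2}).$$

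With probability at least $1-1/m$, all samples drawn at $\vartheta$ equal 1, and then $\tilde r=q(\vartheta)/q(\theta)$. Since $s(\theta)\le1/2$ and $\pi\le1$,

$$\pi(\theta)a(\theta,\vartheta)\le q(\vartheta)+1/m.$$

Thus $\Delta(\theta,\vartheta)\ge q(3)-2/m$ on a rectangle of area $1/\Lambda$, where $q(\vartheta-\theta)\ge q(4)$. For large $m$, equation A.7 is therefore at least $c/\log m$. Finally, $\|\pi\tilde P-\pi\|\le2\|\tilde\pi-\pi\|$. ∎

**Proof of Theorem 3.** Constants now depend only on $\beta$. Define

$$\psi(\theta)=\log E_0e^{\theta S},\qquad\psi_+(\theta)=\log E_0(e^{\theta S};\Omega_+).$$

By spin reversal, $\psi$ is even and $P_\theta(\Omega_\pm)=e^{\psi_+(\pm\theta)-\psi(\theta)}$. Lemma 5 gives $\psi_+'\ge L/2$ and $0\le\psi_+''\le C$ on $[-2,2]$. Hence $P_\theta(\Omega_-)\le e^{-\theta L}P_\theta(\Omega_+)$ for $\theta\in[0,2]$, and so

$$P_\theta(\Omega_+)\ge1/3\ \text{ on }[0,2],\qquad P_\theta(\Omega_+)\ge1-2e^{-L}\ \text{ on }[1,2]. \tag{A.8}$$

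By lemma 5 and Chebyshev's inequality, with probability at least $0.99$ either $x$ or $-x$ satisfies $|S(x)-\psi_+'(0)|\le C$. By symmetry we may assume that $x$ does. Then $S(x)\ge L/4$ for large $L$. Put

$$u(\theta)=\psi(\theta)-\theta S(x),\qquad u_+(\theta)=\psi_+(\theta)-\theta S(x).$$

Taylor's formula and equation A.8 give

$$|u_+|\le C\ \text{ on }[-2,2],\qquad|u|\le C\ \text{ on }[0,2]. \tag{A.9}$$

*Part a.* Color $V$ as a checkerboard and condition on the spins of the smaller color class. The remaining spins, at least $L^2/2$ in number, are independent with variances at least $\cosh^{-2}(1+4\beta)$. Thus $u''=\operatorname{Var}_\theta(S)\ge c$ throughout $\Theta$.

Convexity and equation A.9 give $|u(1)|+|u'(1)|\le C$. It follows that $u\ge-C$ and that $\int_\Theta e^{-u}$ is bounded above and below. Hence $\pi\le C$ everywhere and $\pi\ge c$ on $[0,2]$. Lemma 4 proves part a.

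*Part b.* Let $J_+=[1,2]$ and $J_-=[-2,-1]$. Since $\pi(-\theta)=e^{-2\theta S(x)}\pi(\theta)$,

$$\pi(J_+)\ge c,\qquad\pi(J_-)\le e^{-L/2}.$$

It therefore suffices to prove, for both algorithms, that

$$\pi'(J_-)\ge c\,\pi'(J_+). \tag{A.10}$$

Indeed, with $t=\|\pi'-\pi\|$, this gives $e^{-L/2}+t\ge c\{\pi(J_+)-t\}$, which bounds $t$ below for large $L$.

Let $Y=Y(\theta,\boldsymbol y,\vartheta)$ be the average inside the brackets in equation 2.1. The acceptance probability is $\tilde a(\theta,\boldsymbol y,\vartheta)=\min(1,1/Y)\ge1/(1+Y)$. Take $\theta\in J_+$ and $\vartheta\in J_-$, and let $\mathcal E$ be the event that all the $y_i$ belong to $\Omega_+$. By equations A.8 and A.9,

$$F_\theta(\mathcal E)\ge1-2me^{-L}\ge\tfrac12,\qquad E(Y;\mathcal E)\le e^{u_+(\vartheta)-u(\theta)}\le C.$$

Jensen's inequality, conditional on $\mathcal E$, gives

$$\int\tilde a(\theta,\boldsymbol y,\vartheta)\,F_\theta(d\boldsymbol y)\ge c\qquad(\theta\in J_+,\ \vartheta\in J_-). \tag{A.11}$$

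For MCMH-II, stationarity now yields equation A.10.

For MCMH-I, let $\Pi$ be the stationary law of $(\theta,\boldsymbol y)$, and define

$$\ell(\theta,\boldsymbol y)=\int_\Theta q(\vartheta-\theta)\tilde a(\theta,\boldsymbol y,\vartheta)\,d\vartheta,\qquad\nu(d\vartheta)=d\vartheta\int q(\vartheta-\theta)\tilde a(\theta,\boldsymbol y,\vartheta)\,\Pi(d\theta,d\boldsymbol y).$$

Stationarity says that

$$\ell(\theta,\boldsymbol y)\,\Pi(d\theta,d\boldsymbol y)=\nu(d\theta)F_\theta(d\boldsymbol y). \tag{A.12}$$

Since $\ell\le1$, we have $\Pi\ge\nu(d\theta)F_\theta(d\boldsymbol y)$. Equation A.11 then gives $\pi'(J_-)\ge\nu(J_-)\ge c\,\nu(J_+)$.

It remains to bound the mean holding time on $J_+$. For $\theta\in J_+$, restrict the integral defining $\ell$ to $J_+$ and apply Jensen's inequality. This gives $1/\ell\le C\int_{J_+}(1+Y)\,d\vartheta$. For $\vartheta\in J_+$, we have $EY=e^{u(\vartheta)-u(\theta)}\le C$, so $\int\ell^{-1}dF_\theta\le C$. Equation A.12 now gives $\pi'(J_+)\le C\nu(J_+)$, and equation A.10 follows. ∎

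## Appendix B: Low-Temperature Estimates for the Autologistic Model

We prove lemma 5 by the contour argument of Peierls (1936) and a two-copy swapping argument of the kind used by van den Berg (1993). Throughout, $|\theta|\le2$, and $\beta$ and $L$ exceed sufficiently large absolute constants.

Call a set of sites *spanning* if it is connected and meets all four sides of $V$. Any two spanning sets intersect. A *droplet* is a nonempty connected set $B$ whose complement is spanning. Write $\partial B$ for its edge boundary. We use two standard consequences of planar duality (see Grimmett, 1999, chapter 11).

1. If deleting a set of edges leaves no spanning component, then that set contains a *barrier*: the edges crossed by a self-avoiding dual path between opposite sides. A barrier is the edge boundary of a set of sites and has at least $L$ edges. There are at most $2L\,3^k$ barriers with $k$ edges.
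2. The boundary of a droplet is the set of edges crossed by one self-avoiding dual path or circuit.

Every row or column that meets a droplet $B$ also meets its complement, and so contains an edge of $\partial B$. If $|\partial B|=k$, then $B$ meets at most $k$ rows and $k$ columns, and $|B|\le k\min(k,L)$. By fact 2, at most $C_0^k$ such droplets contain a given site, where $C_0$ is absolute. We may thus assume that

$$\sum_{\text{droplets }B\ni v}e^{-(\beta-4)|\partial B|}\le\frac14\qquad\text{for every }v\in V. \tag{B.1}$$

*The probability bound.* Outside $\Omega_+\cup\Omega_-$, the edges that join unequal spins contain a barrier. Under $P_0$, reversing the spins on one side shows that a given barrier with $k$ edges occurs with probability at most $e^{-2\beta k}$. Since $|\theta S|\le2L$, we have $P_\theta\le e^{4L}P_0$. Therefore

$$1-P_\theta(\Omega_+\cup\Omega_-)\le e^{4L}\sum_{k\ge L}2L\,3^ke^{-2\beta k}\le e^{-L}.$$

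*The mean.* Write $P_+=P_\theta(\cdot\,|\,\Omega_+)$. A configuration $y\in\Omega_+$ has a unique spanning plus cluster. The components of its complement, which we call *holes*, are droplets with disjoint boundaries. Let $F(y)$ be the union of these boundaries. Each edge of $F(y)$ joins unequal spins.

Fix distinct droplets $B_1,\dots,B_j$. On the configurations that have all of them as holes, reversing their spins is an injection into $\Omega_+$. It multiplies the probability by at least $\prod_i\exp(2\beta|\partial B_i|-4|B_i|/L)$. Hence

$$P_+(B_1,\dots,B_j\text{ are holes})\le\prod_ie^{-(2\beta-4)|\partial B_i|}. \tag{B.2}$$

By equation B.1, $P_+(y_v=-1)\le1/4$ for every $v$. Thus $E_\theta(S\,|\,\Omega_+)\ge L/2$.

*The variance.* Let $F_0$ be any set of edges. Sum equation B.2 over the families of droplets whose boundaries each meet $F_0$ and together cover it. By equation B.1,

$$P_+\{F_0\subset F(y)\}\le e^{-\beta|F_0|}\prod_{B:\,\partial B\cap F_0\ne\emptyset}\big(1+e^{-(\beta-4)|\partial B|}\big)\le e^{(1-\beta)|F_0|}.$$

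For independent $y$ and $y'$ with law $P_+$, summing over the ways of splitting $F_0$ in two gives

$$\Pr\{F_0\subset F(y)\cup F(y')\}\le(2e^{1-\beta})^{|F_0|}. \tag{B.3}$$

Let $\mathcal G$ be the event that $\{v:y_v=y_v'=1\}$ has a spanning component, and call that component $\mathcal C$. If $F(y)\cup F(y')$ contains no barrier, then deleting these edges leaves a spanning component. This component meets the spanning plus cluster of each copy and cannot cross its boundary. It therefore lies in both clusters, and $\mathcal G$ occurs. By equation B.3,

$$\Pr(\mathcal G^c)\le\sum_{k\ge L}2L(6e^{1-\beta})^k\le e^{-L}.$$

On $\mathcal G$, each component $B$ of $V\setminus\mathcal C$ is a droplet. Every edge of $\partial B$ joins $\mathcal C$ to a site that is minus in at least one copy, so $\partial B\subset F(y)\cup F(y')$.

Interchanging $y$ and $y'$ on $B$ preserves $\mathcal C$, and hence keeps both copies in $\Omega_+$. It also preserves their joint probability, since all outside neighbors of $B$ are plus in both copies. It changes the sign of $\sum_{v\in B}(y_v-y'_v)$ and leaves the corresponding sums over the other components unchanged. Given $\mathcal C$, these sums are therefore orthogonal. Using equation B.3 once more,

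$$\begin{aligned}2\operatorname{Var}_\theta(M\,|\,\Omega_+)=E\{M(y)-M(y')\}^2&\le4L^4e^{-L}+4E\Big(\sum_B|B|^2;\mathcal G\Big)\\&\le4L^4e^{-L}+4L^2\sum_{k\ge1}k^2(2C_0e^{1-\beta})^k\le CL^2.\end{aligned}$$

Since $S=M/L$, this completes the proof of lemma 5. ∎

## References

Alquier, P., Friel, N., Everitt, R., & Boland, A. (2016). Noisy Monte Carlo: Convergence of Markov chains with approximate transition kernels. *Statistics and Computing, 26*, 29–47.

Andrieu, C., Doucet, A., Yıldırım, S., & Chopin, N. (2018). *On the utility of Metropolis-Hastings with asymmetric acceptance ratio.* arXiv:1803.09527.

Besag, J. E. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B, 36*, 192–236.

Chatterjee, S., & Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability, 28*, 1099–1135.

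Grimmett, G. (1999). *Percolation* (2nd ed.). Berlin: Springer.

Liang, F., & Jin, I.-H. (2013). A Monte Carlo Metropolis-Hastings algorithm for sampling from distributions with intractable normalizing constants. *Neural Computation, 25*, 2199–2234.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms, 30*, 307–358.

Medina-Aguayo, F., Rudolf, D., & Schweizer, N. (2020). Perturbation bounds for Monte Carlo within Metropolis via restricted approximations. *Stochastic Processes and Their Applications, 130*, 2200–2227.

Møller, J., Pettitt, A. N., Reeves, R., & Berthelsen, K. K. (2006). An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika, 93*, 451–458.

Murray, I., Ghahramani, Z., & MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. In *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence* (pp. 359–366).

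Negrea, J., & Rosenthal, J. S. (2021). Approximations of geometrically ergodic reversible Markov chains. *Advances in Applied Probability, 53*, 981–1022.

Peierls, R. (1936). On Ising's model of ferromagnetism. *Proceedings of the Cambridge Philosophical Society, 32*, 477–481.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics, 152*, 161–166.

Wang, G. (2022). On the theoretical properties of the exchange algorithm. *Bernoulli, 28*, 1935–1960.

Wu, D., & Kofke, D. A. (2005). Phase-space overlap measures. I. Fail-safe bias detection in free energies calculated by molecular simulation. *Journal of Chemical Physics, 123*, 054103.
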